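# Clustering Axis-Parallel Affine Subspaces by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Schulman proved that the k-center problem for n axis-parallel affine subspaces of dimension at most Δ in ℝ^d has a deterministic (1+ε)-approximation running in time $2^{O(\Delta k\log k\,(1+1/\varepsilon^2))}nd$, for k ≥ 2 and Δ ≥ 1. We give two results in the same setting.

1) **A short proof of their theorem.** Each center is the coordinate-wise mean of the subspaces given to it so far. The analysis consists of the update formula for a sum of squares and a count of missing entries. The optimal radius is never guessed, estimated or searched for.

2) **A better exponent.** With weighted means, the same argument replaces $1/\varepsilon^2$ by $1/\varepsilon$. For a single center it gives time $O(\Delta(1+1/\varepsilon)nd)$.

## 1 Introduction

A row of a data table with d columns and at most Δ blank entries determines an axis-parallel affine subspace, or *flat*, namely the set of all its completions. The k-center problem for flats asks for k balls of the least common radius such that every flat meets one of them. Equivalently, it asks how to fill in the blanks so that the rows can be clustered as tightly as possible.

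Distances between flats violate the triangle inequality, and this removes two conveniences of clustering points. A center lying on one flat of a cluster can be arbitrarily far from the best center of that cluster. Also, the usual greedy estimate of the optimal radius fails. The main theorem of Lee and Schulman [10] is an approximation scheme that overcomes both obstacles, with a separate argument for each.

This paper proves their theorem by measuring progress in a way that meets neither obstacle. We follow the least-squares cost of the flats selected so far. After T selections, each sent to its correct cluster, this cost is at most T times the squared optimal radius. On the other hand, almost every selection raises it by almost the square of the current radius, or more. Comparing the two statements proves the theorem.

### 1.1 Related Work

Gao, Langberg and Schulman introduced the model and treated one center [8], and then two or three centers for lines [9]. Lee and Schulman [10] gave the scheme for axis-parallel flats with general k and Δ. They also proved hardness results and a polynomial-time approximation for k = 2, which we do not revisit. Later work of Eiben et al. [7], Cho and Oh [5] and Braverman et al. [3] gives approximation schemes for the k-means objective. Cho and Oh cite [10] as the best known k-center algorithm, and we know of no later proof of its guarantee.

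Most of our ingredients have appeared before.

- Selecting a farthest object and branching on its cluster is due to Bădoiu, Har-Peled and Indyk [2], and is also used in [10].
- Averaging successive farthest points is the enclosing-ball iteration of Bădoiu and Clarkson [1]. Our first algorithm reduces to it when k = 1 and Δ = 0.
- For points, variance is the standard dual lower bound on the squared radius. Yıldırım [12] and Clarkson [6] optimize it by the Frank–Wolfe method, whose usual step sizes suggest the weights in Section 4.
- The update formula for a sum of squares is Welford's [11]. Summing it is essentially the analysis of follow-the-leader under squared loss [4, Chapter 3].
- The coordinate-wise mean of incomplete points is the centroid used in [5, 7].
- Our counting steps extend the observation in [10] that a cluster meets a new coordinate at most Δ+1 times.

Our contribution is to show that running means work for axis-parallel flats, even though the coordinates are observed at different rates, and that they make the rest of the earlier argument unnecessary.

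### 1.2 Our Results

Table 1 compares the running times.

**1) A short proof of the approximation scheme.** The proof in [10] has five stages.

- An obtuse-angle argument shows that moving a ball of the optimal radius brings its center closer to an optimal center (Theorem 3.2 there).
- To permit an arbitrary start, this distance is restricted to a growing set of coordinates, and its increases are balanced against its decreases (Theorem 5.1).
- Branching extends the result to k centers, with the optimal radius still given (Theorem 5.2).
- A second run, analyzed by a different invariant, estimates that radius within a factor $O(\sqrt\Delta)$ (Theorem 5.3).
- Binary search refines the estimate.

Of these stages, Section 3 keeps only the branching. There is one algorithm and one nondecreasing quantity, and the optimal centers enter only to name the correct branch and to bound that quantity at the end. The whole proof is in Appendix A and uses no outside result.

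**2) A better dependence on ε.** In Section 4 a flat receives more weight when its coordinates have been observed more often. This makes the number of steps linear in 1/ε. Section 3 does not depend on this refinement.

| | Lee and Schulman [10] | Theorem 3.1 | Theorem 4.1 |
|---|---|---|---|
| k = 1 | $O(\frac{nd\Delta}{\varepsilon^2}\log\frac{\Delta}{\varepsilon})$ | $O(nd\Delta/\varepsilon^2)$ | $O(nd\Delta/\varepsilon)$ |
| k ≥ 2 | $2^{O(\Delta k\log k/\varepsilon^2)}nd$ | $2^{O(\Delta k\log k/\varepsilon^2)}nd$ | $2^{O(\Delta k\log k/\varepsilon)}nd$ |

*Table 1: Time for a (1+ε)-approximation on axis-parallel flats, for Δ ≥ 1 and 0 < ε ≤ 1/2. All algorithms are deterministic, and none is given the optimal radius.*

## 2 Preliminaries

Write $[d]=\{1,\dots,d\}$. The input $\mathcal L$ consists of n axis-parallel flats in $\mathbb R^d$, each of dimension at most Δ, where Δ < d. A flat $l$ *fixes* the coordinates in a set $F(l)\subseteq[d]$ to values $l_i$ and leaves the others, at most Δ of them, *free*. Its distance from a point c satisfies

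$$\operatorname{dist}(c,l)^2=\sum_{i\in F(l)}(c_i-l_i)^2 .$$

The *radius* of a tuple of centers $(c_1,\dots,c_k)$ is $\max_{l\in\mathcal L}\min_{j}\operatorname{dist}(c_j,l)$, and $R^*$ is the least possible radius. Centers determine a clustering by sending each flat to a nearest one. Running times count arithmetic operations and comparisons.

For a list S of flats, with repetitions allowed, let $N_i(S)$ be the number of entries that fix coordinate i. The *mean* $\mu(S)\in\mathbb R^d$ has as its ith coordinate the average of these $N_i(S)$ values, or 0 if there are none. The *least-squares cost* of S is

$$V(S)=\min_{c\in\mathbb R^d}\ \sum_{l\in S}\operatorname{dist}(c,l)^2 .$$

## 3 Clustering by Averaging

The algorithm keeps one list for each cluster and uses the means of the lists as centers. It repeatedly takes the worst-served flat and appends it to a list, trying all k choices.

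Suppose that every coordinate fixed by the new flat has already been observed m times in that list. Then the mean can move only a little toward the flat, so V grows by at least an m/(m+1) fraction of their squared distance. Since each flat has few free coordinates, this supposition fails at most m(Δ+1) times per list. In a long enough run the exceptions are negligible.

> **Algorithm 1** Averaging Algorithm
>
> Input: $\mathcal L$, k and a number of steps T.
>
> For each sequence $(j_1,\dots,j_T)\in[k]^T$, start with empty lists $S_1,\dots,S_k$ and do the following for $t=1,\dots,T$.
>
> 1. Record $(\mu(S_1),\dots,\mu(S_k))$ as a candidate.
> 2. Select a flat $l\in\mathcal L$ maximizing $\min_j\operatorname{dist}(\mu(S_j),l)$, with ties broken by input order. A flat may be selected more than once.
> 3. Append $l$ to $S_{j_t}$.
>
> Return a candidate of least radius, over all sequences and all steps.

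**Theorem 3.1.** *Let $\mathcal L$ consist of n axis-parallel flats of dimension at most Δ in $\mathbb R^d$, and let $k,m\ge1$ be integers. With $T=k(\Delta+1)m(m+1)$, Algorithm 1 returns k centers of radius at most $(1+1/m)R^*$ in time $O(Tk^{T+1}nd)$.*

Appendix A contains the proof. Given any ε > 0, take $m=\lceil1/\varepsilon\rceil$. The radius is then at most $(1+\varepsilon)R^*$, and $T=O(k\Delta(1+1/\varepsilon^2))$ for Δ ≥ 1. For k ≥ 2 we have $Tk^{T+1}\le k^{2T+1}$, so the running time is

$$2^{O(\Delta k\log k\,(1+1/\varepsilon^2))}\,nd .$$

This is the theorem of Lee and Schulman in its final form, in which $R^*$ is unknown. For k = 1 there is only one sequence, and the time is $O(Tnd)$.

## 4 A Faster Algorithm by Weighted Averaging

Theorem 3.1 pays for accuracy twice. It waits for m observations of a coordinate, and then it runs m+1 times longer to dilute the steps spent waiting. The second factor can be avoided by giving those steps less weight.

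We divide each list into layers 1, 2, …, and say that a layer *fixes* a coordinate if one of its flats does. A new flat enters the first layer to which it brings a new coordinate, and its weight is the number of that layer.

> **Algorithm 2** Weighted Averaging Algorithm
>
> Run Algorithm 1, starting each sequence with all layers empty, and replace line 3 by the following.
>
> 3′. Let w be the least positive integer such that layer w of $S_{j_t}$ does not fix every coordinate in $F(l)$. Append w copies of $l$ to $S_{j_t}$, all in layer w.

Such a w exists because $F(l)$ is nonempty and only finitely many layers are occupied.

**Theorem 4.1.** *Let $\mathcal L$ consist of n axis-parallel flats of dimension at most Δ < d in $\mathbb R^d$, and let $k\ge1$ and $m\ge4$ be integers. With $T=k(\Delta+1)m$, Algorithm 2 returns k centers of radius at most $\sqrt{1+4/(m-3)}\;R^*$ in time $O(Tk^{T+1}nd)$.*

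Appendix B contains the proof. With $m=3+\lceil2/\varepsilon\rceil$, the ratio is at most $\sqrt{1+2\varepsilon}\le1+\varepsilon$. For Δ ≥ 1, the time is $2^{O(\Delta k\log k\,(1+1/\varepsilon))}nd$ when k ≥ 2, and $O(\Delta(1+1/\varepsilon)nd)$ when k = 1.

## 5 Conclusions and Future Work

For axis-parallel flats, branching and averaging suffice for an approximation scheme. The dimension Δ enters the analysis only through a count of the steps that involve a rarely observed coordinate.

Two questions from [10] are not answered here. One is whether the product of k and Δ in the exponent can be replaced by a sum. The other is whether comparable bounds hold for flats in arbitrary directions. For such flats V still gives a lower bound on the optimal radius, but it no longer splits over coordinates, so our count does not apply.

## Appendix

### A Proof of Theorem 3.1

**Theorem 3.1 (restated).** *For axis-parallel flats of dimension at most Δ, an integer $m\ge 1$ and $T=k(\Delta+1)m(m+1)$, Algorithm 1 returns radius at most $(1+1/m)R^*$ in time $O(Tk^{T+1}nd)$.*

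*Proof.* **The effect of one step.** If $x_1,\dots,x_N$ have mean $\mu$, then $\sum_s(z-x_s)^2=\sum_s(\mu-x_s)^2+N(z-\mu)^2$. So adding a value x raises the minimum over z by

$$\min_z\,\bigl[N(z-\mu)^2+(z-x)^2\bigr]=\frac N{N+1}(x-\mu)^2 .$$

This also holds for N = 0. Since V splits over coordinates, appending $l$ to a list S raises $V(S)$ by

$$\sum_{i\in F(l)}\frac{N_i(S)}{N_i(S)+1}\,\bigl(l_i-\mu(S)_i\bigr)^2\ \ge\ 0. \tag{1}$$

**Few entries are early.** Call an entry of a list *early* if it fixes a coordinate that fewer than m preceding entries fix. A list has at most m(Δ+1) early entries. Indeed, after its first m entries, the deficit $\sum_i\max(0,\,m-N_i)$ equals the total number of free coordinates in those entries, which is at most mΔ. The deficit never increases, and each later early entry lowers it by at least 1.

**Comparison with the optimum.** Let ρ be the radius returned, and let $c_1^*,\dots,c_k^*$ be optimal centers. The flat $l$ selected in step t depends only on $j_1,\dots,j_{t-1}$. Hence some sequence satisfies $\operatorname{dist}(c^*_{j_t},l)\le R^*$ in every step. Follow that sequence.

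In each step, the distance from $l$ to the nearest mean is the radius of the current candidate. Thus $\operatorname{dist}(\mu(S_{j_t}),l)\ge\rho$. If the new entry is not early, then by (1) it raises $\sum_jV(S_j)$ by at least $\frac m{m+1}\rho^2$. At least $T-km(\Delta+1)=\frac m{m+1}T$ steps are of this kind, so the final lists satisfy

$$\Bigl(\frac m{m+1}\Bigr)^2\,T\rho^2\ \le\ \sum_jV(S_j)\ \le\ \sum_j\sum_{l\in S_j}\operatorname{dist}(c_j^*,l)^2\ \le\ T\,(R^*)^2 .$$

Therefore $\rho\le(1+1/m)R^*$.

There are $k^T$ sequences of T steps. If each list is stored as a count and a sum for every coordinate, a step takes time $O(knd)$. ∎

### B Proof of Theorem 4.1

**Theorem 4.1 (restated).** *For axis-parallel flats of dimension at most Δ < d, an integer $m\ge4$ and $T=k(\Delta+1)m$, Algorithm 2 returns radius at most $\sqrt{1+4/(m-3)}\;R^*$ in time $O(Tk^{T+1}nd)$.*

*Proof.* Define ρ and choose the sequence as in Appendix A. Let W be the sum of the weights used in its T steps.

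The first insertion into a layer fixes all but at most Δ coordinates, and each later insertion fixes a new one. So each layer receives at most Δ+1 insertions, and each weight is used in at most k(Δ+1) steps. Hence

$$W\ \ge\ k(\Delta+1)(1+2+\dots+m)\ =\ T(m+1)/2 .$$

Consider a step that appends w copies of $l$ to S. Every $i\in F(l)$ is already fixed in each of the layers $1,\dots,w-1$, so $N_i(S)\ge w(w-1)/2$. Since

$$\min_z\,\bigl[N(z-\mu)^2+w(z-x)^2\bigr]=\frac{wN}{N+w}(x-\mu)^2,$$

and $wN/(N+w)$ increases with N, the step raises $V(S)$ by

$$\sum_{i\in F(l)}\frac{wN_i(S)}{N_i(S)+w}\bigl(l_i-\mu(S)_i\bigr)^2\ \ge\ \frac{w(w-1)}{w+1}\,\rho^2\ \ge\ (w-2)\rho^2 .$$

The final lists have W entries in all, each within distance $R^*$ of the optimal center for its list. Summing over the steps gives

$$(W-2T)\rho^2\ \le\ \sum_jV(S_j)\ \le\ W(R^*)^2 .$$

As $2T/W\le4/(m+1)$, we obtain $\rho^2\le\frac{m+1}{m-3}(R^*)^2$, which is the claimed ratio.

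For the running time, note that the insertion rule makes the layers of a list that fix coordinate i an initial segment $1,\dots,h_i$, with $h_i=0$ at the start. Thus $w=1+\min_{i\in F(l)}h_i$, and the insertion replaces $h_i$ by $\max(h_i,w)$ for each $i\in F(l)$. Updating these numbers, the counts and the sums takes time $O(d)$, so a step still takes time $O(knd)$. ∎
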